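\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{A shifted variant of Nyström++ with optimal spectral error bounds for trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nyström++ estimates the trace of a positive semidefinite matrix $A$ from a single pass of $m$ matrix-vector products, with an error of order $\sqrt{\log(1/\delta)}\tr(A)/m$ at failure probability $\delta$. We introduce a variant that shifts the core matrix of the Nyström approximation by a multiple of the identity chosen from the data. It still makes a single pass, and it applies to every symmetric matrix. Its error is of order $\sqrt{\log(1/\delta)}\,m(m-r)^{-3/2}\|A-A_r\|_F$, simultaneously for all $r\le m-O(\log(m/\delta))$, where $A_r$ is a best rank-$r$ approximation. This implies the guarantee for Nyström++, and it removes the spectral and nuclear norm terms from the bound known for XNysTrace. We prove that the bound is optimal up to a constant for each such $r$, even among algorithms that make arbitrarily many passes. In particular, attaining the error $\varepsilon\|A-A_r\|_F$ takes $r+\Theta\big(r^{2/3}\varepsilon^{-2/3}\log^{1/3}(1/\delta)+\varepsilon^{-2}\log(1/\delta)\big)$ matrix-vector products.
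\end{abstract}

\section{Introduction}

Log-determinants, triangle counts and the Estrada index are all traces of a symmetric matrix $A\in\R^{n\times n}$ that is expensive to form but can be multiplied with vectors. The cost of estimating $\tr(A)$ is then measured by the number $m$ of matrix-vector products. The classical estimator of Girard and Hutchinson~\cite{girard,hutchinson} is
\[
 \tr_\Phi(A):=\frac1p\tr(\Phi^TA\Phi),\qquad \Phi\in\R^{n\times p}.
\]
For a standard Gaussian matrix $\Phi$ it is unbiased with variance $2\|A\|_F^2/p$. It therefore pays to split off a low-rank matrix with known trace and to sample only the remainder. The smallest remainder that rank $r$ permits has norm
\[
 \tau_r(A):=\min_{\rank(K)\le r}\|A-K\|_F=\|A-A_r\|_F.
\]

Let $\delta$ denote the failure probability and let $L:=\log(1/\delta)$. For positive semidefinite (PSD) matrices, the Hutch++ algorithm~\cite{hpp} uses such a splitting to reach the error $\varepsilon\tr(A)$ with
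\begin{equation}\label{eq:old}
 m=O\big(\varepsilon^{-1}\sqrt L+L\big)
\end{equation}
products in two passes over $A$. Single Pass Hutch++, in which all vectors are chosen in advance, also attains~\eqref{eq:old}; see~\cite{hpp,jpwz}. Persson, Cortinovis and Kressner~\cite[Theorem~3.4]{pck} proved~\eqref{eq:old} for their single pass algorithm Nyström++. It spends half of the products on the Nyström approximation $A\Omega(\Omega^TA\Omega)^\dagger\Omega^TA$ and the other half on sampling the remainder.

In the worst case over all spectra, \eqref{eq:old} is optimal for single pass algorithms up to a factor $\log L$~\cite{jpwz}. However, it does not reflect the much smaller errors that are possible when the eigenvalues decay. Bounds that do were established by Epperly, Tropp and Webber~\cite[Theorem~1.1]{xtrace}. For Hutch++ and for their two-pass algorithm XTrace, these bounds involve $A-A_r$ only for $r<m/3$ and $r<m/2$, respectively. Ranks close to $m$ are reached by their single pass algorithm XNysTrace. For PSD matrices and $r\le m-6$, its root mean square error is at most
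\begin{equation}\label{eq:xnys}
 m\left(\frac{\sqrt8\,\|A-A_r\|_2}{m-r-5}+\frac{\sqrt2\,\|A-A_r\|_F}{(m-r-5)^{3/2}}+\frac{5e^2\,\|A-A_r\|_*}{(m-r-5)^2}\right).
\end{equation}
Both kinds of guarantee have a cost. Losing a constant factor in the rank loses an exponentially large factor in the error when the eigenvalues decay geometrically. The nuclear norm in~\eqref{eq:xnys} can exceed the Frobenius norm by a factor $\sqrt{n-r}$. In addition, the Nyström approximation is unreliable for indefinite matrices; see~\cite{cnnp,np}.

\subsection{Contributions}

We present a single pass algorithm, \emph{Shifted Nyström++}, that avoids these costs. For every symmetric $A$, with probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:new}
 |\tr_m^{\mathsf{sn++}}(A)-\tr(A)|\le C\sqrt L\,\frac{m}{(m-r)^{3/2}}\,\tau_r(A)
 \quad\text{for all } r\le m-C\log(m/\delta);
\end{equation}
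see Theorem~\ref{thm:main}. The algorithm needs no knowledge of $r$ or of the spectrum. The case $r=\lfloor m/2\rfloor$ already implies~\eqref{eq:old}, whereas Nyström++ itself does not satisfy~\eqref{eq:new}. Of the three terms in~\eqref{eq:xnys} only the middle one remains, and definiteness is no longer required.

Section~\ref{sec:lower} contains two lower bounds, both valid for PSD matrices and any number of passes. The first shows that the factor in~\eqref{eq:new} has the optimal order in $m$, $r$ and $\delta$. The second concerns an arbitrary prescribed decay of the eigenvalues. It shows that, for any fixed $\eta>0$ and $m$ large compared with $L$, Shifted Nyström++ with about $(1+2\eta)m$ products is within a constant factor as accurate as the best algorithm with $m$ products designed for that decay.

The main new ingredient is a bound on the singular values of the remainder of a shifted Nyström approximation, Lemma~\ref{lem:shift}. The observation that many small eigenvalues act as a ridge, which negative regularization can offset, is known from regression and sketching~\cite{kobak,lejeune}. Our proof follows a resolvent under rank-one updates while moving its argument. It adapts the method of random characteristics~\cite{vsw} and is related to the barrier arguments in~\cite{bss,sv}.

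\begin{remark}
The improvement concerns the dependence on the spectrum and the class of admissible matrices; the worst-case order~\eqref{eq:old} is unchanged. In contrast to~\eqref{eq:xnys}, we need logarithmic oversampling and we do not track the constants. All results assume exact arithmetic.
\end{remark}

\subsection{Notation}

The spectral, Frobenius and nuclear norms are written $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\dagger$ stands for the pseudoinverse, $\sigma_j$ for the $j$th largest singular value, and $\iu$ for the imaginary unit. Transposes never include conjugation. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We use three known facts, in which $B$ is fixed and $\Phi$ is a standard Gaussian matrix with $p$ columns.
\begin{itemize}
\item[(G1)] Each of the events $\|B\Phi\|_F<\frac12\sqrt p\,\|B\|_F$ and $\|B\Phi\|_F>2\sqrt p\,\|B\|_F$ has probability at most $e^{-p/8}$ \cite[Lemma~1]{lm}.
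\item[(G2)] Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $x>0$. Each of the events $\sigma_b(G)<\sqrt a-\sqrt b-x$ and $\sigma_1(G)>\sqrt a+\sqrt b+x$ has probability at most $e^{-x^2/2}$ \cite[Theorem~II.13]{ds}.
\item[(G3)] For square $B$ and $x>0$,
\[
 \Prob\big(|\tr_\Phi(B)-\tr(B)|>x\|B\|_F\big)\le 2\exp\big(-px^2/(4+4x)\big).
\]
This follows from~\cite[Theorem~1]{ck}, applied to the symmetric part of $B$.
\end{itemize}

\section{Shifted Nyström++}

\subsection{Derivation of the algorithm}

An example shows what has to be repaired. Let $A=\operatorname{diag}(1,\nu^{-1},\dots,\nu^{-1})$, with $\nu$ small eigenvalues, so that $\tau_1(A)=\nu^{-1/2}$. Let $g_1^T$ and $g_2^T$ be the first rows of the two Gaussian matrices $\Omega,\Phi\in\R^{n\times m/2}$ used by Nyström++. As $\nu\to\infty$, the law of large numbers gives $\Omega^TA\Omega\to g_1g_1^T+I$, and the error of Nyström++ tends to
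\[
 \frac{\frac2m\|g_2\|_2^2-1}{1+\|g_1\|_2^2}.
\]
This is almost surely nonzero although $\tau_1(A)\to0$. The cause is the identity matrix that the small eigenvalues add to $\Omega^TA\Omega$.

We therefore subtract a shift $t\in\R$ and consider the remainder
\begin{equation}\label{eq:R}
 R(t):=A-A\Omega(\Omega^TA\Omega-tI)^\dagger\Omega^TA.
\end{equation}
Because the shifted core matrix can be nearly singular, $R(t)$ may have a few very large eigenvalues. We remove them with a small generalized Nyström approximation, the type used in Single Pass Hutch++, which leaves
\begin{equation}\label{eq:D}
 D(t):=R(t)-R(t)\Psi_1\big(\Psi_2^TR(t)\Psi_1\big)^\dagger\Psi_2^TR(t).
\end{equation}

All random matrices are taken from one standard Gaussian matrix $W\in\R^{n\times m}$. For an integer $p\le m/110$, called the \emph{level}, we partition
\begin{equation}\label{eq:part}
 W=[\,\Omega\ \ \Psi_1\ \ \Psi_2\ \ \Gamma\ \ \Phi\,]
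 \quad\text{with } k:=m-110p,\ 36p,\ 72p,\ p,\ p \text{ columns}.
\end{equation}
The block $\Gamma$ selects the shift. Let $\mathcal D_p$ be the closure of $\{D(t):t\in\R\}$, and let $D_p$ minimize $\|D\Gamma\|_F$ over $D\in\mathcal D_p$. Ties are broken by a fixed rule not involving $\Phi$, and we set $D_p=D(0)$ if no minimizer exists. The block $\Phi$ is used to estimate $\tr(D_p)$.

The best level depends on the spectrum, so Algorithm~\ref{alg} tries several. It replaces its current estimate only when the predicted error drops by a factor of two. This rule will spare us a union bound over the levels for the sampling error. The absolute constant $C_0$ is fixed in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}[H]
\caption{Shifted Nyström++}\label{alg}
\textbf{input:} Symmetric $A\in\R^{n\times n}$, budget $m$, failure probability $\delta\in(0,1/2)$.\\
\textbf{output:} An estimate $\tr_m^{\mathsf{sn++}}(A)$ of $\tr(A)$.
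\begin{algorithmic}[1]
\State Draw a standard Gaussian matrix $W\in\R^{n\times m}$ and compute $Y=AW$.
\State Set $p_0=\lceil C_0\log(m/\delta)\rceil$ and $h=\infty$.
\For{$p\in\{p_0,2p_0,4p_0,\dots\}$ with $110p\le m$, in decreasing order}
 \State Partition $W$ as in~\eqref{eq:part}, determine $D_p$, and set $h_p=\|D_p\Gamma\|_F/p$.
 \If{$h_p\le h/2$} \Comment{level $p$ is \emph{accepted}}
  \State Set $h=h_p$ and $\mathrm{est}=\tr(A-D_p)+\tr_\Phi(D_p)$.
 \EndIf
\EndFor
\State \textbf{return} $\tr_m^{\mathsf{sn++}}(A)=\mathrm{est}$
\end{algorithmic}
\end{algorithm}

Only line 1 accesses $A$. Indeed, $A-D(t)=YX(t)Y^T$ with an $m\times m$ matrix $X(t)$ determined by $W^TY$, so all required numbers can be obtained from $W^TY$ and $Y^TY$. Apart from finitely many exceptional points, $\|D(t)\Gamma\|_F^2$ is a rational function of $t$; see Appendix~\ref{app}. It is minimized by comparing its critical points, the exceptional points, and the limits at the exceptional points and at infinity. After $O(nm^2)$ operations, the remaining work is thus independent of $n$.

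\subsection{Analysis of Shifted Nyström++}

Our first lemma says that a good shift exists.

\begin{lemma}\label{lem:shift}
Let $A$ be symmetric, let $k\ge0$ and $p\ge3$ be integers, and let $\Omega\in\R^{n\times k}$ be standard Gaussian. There is $t_*\in\R$, depending only on $A$, $k$ and $p$, such that
\[
 \tau_{18p}\big(R(t_*)\big)\le 5\,\frac{k+2p}{p}\,\tau_{k+p}(A)
\]
with probability at least $1-8(k+2p)^Ce^{-p/6}$.
\end{lemma}

To prove it we add the columns of $\Omega$ one at a time and monitor the remainder through the complex symmetric matrix
\[
 T_R(\zeta):=R(I-\zeta R)^{-1},\qquad R \text{ real symmetric},\quad \im\zeta>0.
\]
For real $x$, the number $f=x/(1-\zeta x)$ satisfies $|f|\le1/\im\zeta$ and $\im f=|f|^2\im\zeta$. Hence, for $T=T_R(\zeta)$ and real vectors $\omega$,
\begin{equation}\label{eq:ward}
 \|T\|_2\le\frac1{\im\zeta},\qquad \im\tr(T)=\|T\|_F^2\im\zeta,\qquad \im(\omega^TT\omega)=\|T\omega\|_2^2\im\zeta.
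\end{equation}
The effect of one column on $\tr(T)$ can be almost cancelled by moving $\zeta$.

\begin{lemma}\label{lem:step}
Let $R\ne0$ be real symmetric, $t\in\R$ and $q\ge6$. Suppose that $|\zeta-\iu q|\le2q/7$ and that $u:=\tr T_R(\zeta)-t$ satisfies $|u-\iu|\le1/8$. For a standard Gaussian vector $\omega$, define
\begin{equation}\label{eq:update}
 R':=R-\frac{R\omega\omega^TR}{\omega^TR\omega-t},\qquad \zeta':=\zeta+\frac1u,
\end{equation}
and $\Delta:=\tr T_{R'}(\zeta')-\tr T_R(\zeta)$. Then $|\zeta'-\iu q|\le q/2$ and
\[
 |\Delta|\le Cq^{-1}\ \text{almost surely},\qquad \E|\Delta|^2\le Cq^{-3},\qquad |\E\Delta|\le Cq^{-2}.
\]
\end{lemma}

\begin{proof}
Put $w=1/u$. Then $|w|\le8/7$ and $|\zeta'-\iu q|\le(2q+8)/7\le q/2$. The matrices $T=T_R(\zeta)$ and $S=T_R(\zeta')$ satisfy $S=T+wTS$. Together with~\eqref{eq:ward} this gives
\[
 \|T\|_2,\|S\|_2\le\frac2q,\qquad \|T\|_F^2=\frac{\im u}{\im\zeta}\le\frac Cq,\qquad \|S\|_F^2\le\frac Cq.
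\]
In particular, $\mu:=\tr(S)-\tr(T)=w\tr(TS)$ satisfies $|\mu|\le C/q$.

Let $\xi=\omega^TS\omega-t$ and $\beta=\omega^TS^2\omega$. Almost surely $\omega^TR\omega\ne t$ and $\im\xi>0$. In that case
\[
 T_{R'}(\zeta')=S-S\omega\omega^TS/\xi.
\]
For invertible $R$ and $t\neq0$, this holds because both sides are the inverse of $R^{-1}-\zeta'I-\omega\omega^T/t$, by the Sherman--Morrison formula. The general case follows by continuity. Taking traces gives $\Delta=\mu-\beta/\xi$, and by~\eqref{eq:ward}
\begin{equation}\label{eq:bounded}
 |\mu-\Delta|=\frac{|\beta|}{|\xi|}\le\frac{\|S\omega\|_2^2}{\im\xi}=\frac1{\im\zeta'}\le\frac2q.
\end{equation}
This proves the first bound.

Next, we have $\beta/\xi=w\beta-w(\xi-u)\beta/\xi$ and $\tr(TS)=\tr(S^2)-w\tr(TS^2)$. Since $\E\beta=\tr(S^2)$, it follows that
\begin{equation}\label{eq:expand}
 \Delta=-w(\beta-\E\beta)-w^2\tr(TS^2)+w(\xi-u)(\mu-\Delta).
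\end{equation}
Here $|\tr(TS^2)|\le\|T\|_2\|S\|_F^2\le Cq^{-2}$. The mean and variance of Gaussian quadratic forms give $\E(\xi-u)=\mu$ and
\[
 \E|\beta-\E\beta|^2=2\|S^2\|_F^2\le Cq^{-3},\qquad \E|\xi-u|^2=|\mu|^2+2\|S\|_F^2\le Cq^{-1}.
\]
Inserting these bounds and~\eqref{eq:bounded} into~\eqref{eq:expand} yields $\E|\Delta|^2\le Cq^{-3}$. Finally, taking the expectation of~\eqref{eq:expand} and using the Cauchy--Schwarz inequality,
\[
 |\E\Delta|\le C\Big(q^{-2}+|\mu|^2+\big(\E|\xi-u|^2\,\E|\Delta|^2\big)^{1/2}\Big)\le Cq^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $N=k+2p$. Write $A=U\Lambda U^T$, where $U$ has orthonormal columns and the diagonal matrix $\Lambda$ contains the nonzero eigenvalues $\lambda_\ell$.

Suppose first that $\rank(A)\le N$. Take $t_*=0$ and let $X=U^T\Omega$, so that $R(0)=U\big(\Lambda-\Lambda X(X^T\Lambda X)^\dagger X^T\Lambda\big)U^T$. If $\rank(A)\le k$, then almost surely $X$ has full row rank and $R(0)=0$. Otherwise $X^T\Lambda X$ is almost surely invertible, since its determinant is a nonzero polynomial in $X$. The middle factor then annihilates the $k$ independent columns of $X$, so $\rank R(0)\le2p$. In both cases $\tau_{18p}(R(0))=0$.

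Now suppose that $\rank(A)>N$. Define $\gamma>0$ and $t_*$ by
\[
 \sum_\ell\frac{\lambda_\ell^2}{\lambda_\ell^2+\gamma^2}=N,\qquad t_*:=\sum_\ell\frac{\gamma^2\lambda_\ell}{\lambda_\ell^2+\gamma^2}.
\]
The first sum is at most $k+p+\tau_{k+p}(A)^2/\gamma^2$, and therefore
\begin{equation}\label{eq:gamma}
 \gamma\le\tau_{k+p}(A)/\sqrt p.
\end{equation}
As $\gamma$, $t_*$ and $R(t_*)$ scale with $A$, we may assume that $\gamma N=1$.

Let $R_0=A$, and obtain $R_{j+1}$ from $R_j$ by~\eqref{eq:update}, with $t=t_*$ and column $j+1$ of $\Omega$. For $j\le k$ we have $\rank(R_j)\ge\rank(A)-j>0$, so all denominators are almost surely nonzero. These updates are the steps of Gaussian elimination on the first $k$ rows and columns of
\[
 \begin{bmatrix}\Omega^TA\Omega-t_*I&\Omega^TA\\ A\Omega&A\end{bmatrix}.
\]
Hence $R_k=R(t_*)$.

Set $q_j=N-j$ and $\zeta_0=\iu N=\iu/\gamma$, and define recursively
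\[
 u_j=\tr T_{R_j}(\zeta_j)-t_*,\qquad v_j=\zeta_ju_j+q_j,\qquad \zeta_{j+1}=\zeta_j+1/u_j.
\]
Our choice of $\gamma$ and $t_*$ gives $u_0=\iu\gamma N=\iu$ and $v_0=0$. With $\Delta_j=u_{j+1}-u_j$, we have
\begin{equation}\label{eq:v}
 v_{j+1}-v_j=\zeta_{j+1}\Delta_j.
\end{equation}
Call an index $j\le k$ \emph{good} if $|u_j-\iu|\le1/8$ and $|v_j|\le p/4$. We stop the recursion at the first index that is not good and set all increments from then on to zero. For a good index, $q_j\ge2p$ implies
\begin{equation}\label{eq:zeta}
 |\zeta_j-\iu q_j|=\frac{|v_j-\iu q_j(u_j-\iu)|}{|u_j|}\le\frac{2q_j}{7}.
\end{equation}
Thus, for good $j<k$, Lemma~\ref{lem:step} applies to $\Delta_j$ conditionally on the first $j$ columns of $\Omega$.

Consider the eight sequences given by $c_j=\kappa\zeta_{j+1}$ or $c_j=2\kappa p$, with a fixed $\kappa\in\{\pm1,\pm\iu\}$. In each of them, $c_j$ is determined by the first $j$ columns and $|c_j|\le2q_j$. By Lemma~\ref{lem:step}, the variable $Z_j=\re(c_j\Delta_j)$ satisfies $|Z_j|\le C$, and its conditional mean and second moment are at most $C/q_j$. Since $e^{Z_j}\le1+Z_j+CZ_j^2$, the conditional mean of $e^{Z_j}$ is at most $e^{C/q_j}$. Hence $\exp\big(\sum_{j<l}(Z_j-C/q_j)\big)$, $l=0,\dots,k$, is a nonnegative supermartingale. Its maximal inequality and $\sum_{j<k}1/q_j\le\log N$ give
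\[
 \Prob\Big(\max_{l\le k}\sum_{j<l}Z_j\ge p/6\Big)\le N^Ce^{-p/6}.
\]
If $l$ is the first index that is not good, then $v_l$ or $2p(u_l-\iu)$ has modulus larger than $p/4$. By~\eqref{eq:v} and the definition of $\Delta_j$, one of the eight sums then exceeds $p/(4\sqrt2)>p/6$. So all indices are good with probability at least $1-8N^Ce^{-p/6}$.

On this event, \eqref{eq:zeta} with $q_k=2p$ gives $\im\zeta_k\ge p$ and $|\zeta_k|\le3p$. Every eigenvalue $\rho$ of $R_k$ therefore satisfies $|\rho/(1-\zeta_k\rho)|\ge\frac14\min\{|\rho|,1/p\}$. Summing over the eigenvalues and using~\eqref{eq:ward},
\[
 \sum_\rho\min\{\rho^2,p^{-2}\}\le16\|T_{R_k}(\zeta_k)\|_F^2=16\,\frac{\im u_k}{\im\zeta_k}\le\frac{18}p.
\]
Hence at most $18p$ eigenvalues have modulus above $1/p$, and the squares of the others sum to at most $18/p$. This shows $\tau_{18p}(R_k)\le\sqrt{18/p}=\sqrt{18/p}\,\gamma N$, and~\eqref{eq:gamma} concludes the proof.
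\end{proof}

The second approximation is covered by a known result, essentially~\cite[Theorem~3.5]{jpwz}. We include its short proof, which uses the technique of~\cite{hmt}.

\begin{lemma}\label{lem:gn}
Let $R$ be symmetric, and let $\Psi_1,\Psi_2$ be independent standard Gaussian matrices with $2s$ and $4s$ columns. With probability at least $1-4e^{-cs}$,
\[
 \|R-R\Psi_1(\Psi_2^TR\Psi_1)^\dagger\Psi_2^TR\|_F\le81\,\tau_s(R).
\]
\end{lemma}

\begin{proof}
Assume $R\neq0$. Let $V$ be fixed with $b$ orthonormal columns, let $G$ be standard Gaussian with $a\ge2b$ columns, and put $E=R(I-VV^T)$. By (G1) and (G2), we have $\|EG\|_F\le2\sqrt a\|E\|_F$ and $\sigma_b(V^TG)\ge\sqrt a/4$, except with probability $2e^{-ca}$. Then
\begin{equation}\label{eq:nine}
 \|R-RG(V^TG)^\dagger V^T\|_F=\|E-EG(V^TG)^\dagger V^T\|_F\le9\|E\|_F.
\end{equation}
Let $Q$ be an orthonormal basis for the range of $R\Psi_1$. Applying~\eqref{eq:nine} with $G=\Psi_1$ and the $\min\{s,n\}$ dominant singular vectors of $R$ as $V$ gives $\|(I-QQ^T)R\|_F\le9\tau_s(R)$. Almost surely $\Psi_2^TQ$ has full column rank, so $R\Psi_1(\Psi_2^TR\Psi_1)^\dagger=Q(\Psi_2^TQ)^\dagger$. The claim now follows by applying~\eqref{eq:nine} with $V=Q$ and $G=\Psi_2$ and transposing.
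\end{proof}

The algorithm does not know $t_*$. The next lemma, proved in Appendix~\ref{app}, shows that $\Gamma$ measures the remainder correctly for all shifts at once.

\begin{lemma}\label{lem:val}
Fix a level $p$ and the matrices $\Omega,\Psi_1,\Psi_2$. With probability at least $1-Cm^5e^{-p/8}$ with respect to $\Gamma$,
\begin{equation}\label{eq:val}
 \tfrac14\|D\|_F\le p^{-1/2}\|D\Gamma\|_F\le3\|D\|_F\qquad\text{for all }D\in\mathcal D_p.
\end{equation}
\end{lemma}

Since $\mathcal D_p$ is closed, \eqref{eq:val} also ensures that the minimizer $D_p$ exists. We are now ready for the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Let $A$ be symmetric, $\delta\in(0,1/2)$, and $m\ge110p_0$ with $p_0=\lceil C_0\log(m/\delta)\rceil$. Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
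\[
 |\tr_m^{\mathsf{sn++}}(A)-\tr(A)|\le C\sqrt{\log(1/\delta)}\min_{0\le r\le m-110p_0}\frac{m}{(m-r)^{3/2}}\,\tau_r(A).
\]
\end{theorem}

\begin{proof}
Let $r$ attain the minimum, and let $\bar p$ be the largest level in the loop with $110\bar p\le m-r$. Then $\bar p>(m-r)/220$, and at this level $k\ge r$ and $k+2\bar p\le m$. Define the deterministic number
\[
 v:=3\cdot81\cdot5\cdot m\,\bar p^{-3/2}\tau_r(A).
\]
Let $\mathcal E$ be the event that~\eqref{eq:val} holds at every level and that, at level $\bar p$, the conclusions of Lemma~\ref{lem:shift} and Lemma~\ref{lem:gn} hold, the latter for $R=R(t_*)$ and $s=18\bar p$. Its complement has probability at most $Cm^Ce^{-cp_0}$. We choose $C_0$ so large that this is at most $\delta/2$ and that $p_0\ge\max\{3,L'\}$, where $L':=\log(8/\delta)\le4L$.

On $\mathcal E$, the minimality of $D_{\bar p}$ gives $h_{\bar p}\le3\bar p^{-1/2}\|D(t_*)\|_F\le v$. Whether or not level $\bar p$ is accepted, we have $h\le2v$ once it has been processed. As $h$ never increases, the last accepted level satisfies $h_p\le2v$. The error of the output is $\tr_\Phi(D_p)-\tr(D_p)$ at that level.

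For $l\ge1$, let $\mathcal A_{l,p}$ be the event that $\|D_p\|_F\le4\sqrt p\,h_p$ and that $p$ is the $l$th, in the order of the loop, of the accepted levels with $h_p\le2v$. On $\mathcal E$, one of these events occurs for the last accepted level. On $\mathcal A_{l,p}$, the acceptance rule implies $h_p\le2^{2-l}v$.

The numbers $h_{p'}$ with $p'\ge p$ and the matrix $D_p$ depend only on the first $m-p$ columns of $W$. The same is therefore true of $\mathcal A_{l,p}$, while the block $\Phi$ of level $p$ is independent of these columns. We apply (G3) conditionally on them, with $x=5l\sqrt{L'/p}$. Since $x\le5l$, we have $px^2/(4+4x)\ge lL'$. Thus, given $\mathcal A_{l,p}$, the bound
\[
 |\tr_\Phi(D_p)-\tr(D_p)|\le x\|D_p\|_F\le20\,l\,2^{2-l}v\sqrt{L'}\le40v\sqrt{L'}
\]
fails with probability at most $2e^{-lL'}$. For fixed $l$ the events $\mathcal A_{l,p}$ are disjoint. Consequently,
\[
 \Prob\big(|\tr_m^{\mathsf{sn++}}(A)-\tr(A)|>40v\sqrt{L'}\big)\le\frac\delta2+\sum_{l\ge1}2e^{-lL'}\le\delta.\qedhere
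\]
\end{proof}

The guarantee of~\cite[Theorem~3.4]{pck} is the PSD case of the following consequence.

\begin{corollary}
With $m=O(\varepsilon^{-1}\sqrt L+L)$ products, Algorithm~\ref{alg} has error at most $\varepsilon\|A\|_*$ with probability at least $1-\delta$, for every symmetric $A$.
\end{corollary}

\begin{proof}
If $m\ge CL$, then $r=\lfloor m/2\rfloor$ is admissible in Theorem~\ref{thm:main}. Moreover, $\tau_r(A)^2\le\sigma_{r+1}(A)\|A\|_*\le\|A\|_*^2/(r+1)$.
\end{proof}

\section{Tightness of the error bound}\label{sec:lower}

In this section an algorithm may be randomized and may choose each vector in view of all earlier products. We draw $A$ at random and show that every deterministic algorithm fails with probability larger than $\delta$. By averaging, every randomized algorithm then fails with probability larger than $\delta$ on some fixed matrix. We may assume that exactly $m$ orthonormal vectors are used.

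Given the first $j$ products, the next vector is fixed. By induction on $j$, the conditional distribution of $A$ given all products is thus the same as if the vectors had been chosen in advance. Arguments of this type were used for Wishart matrices in~\cite{bhsw}, and Gaussian symmetric matrices were used for trace estimation in~\cite{jpwz,wzz}.

\subsection{Dependence on the rank}

\begin{theorem}\label{thm:lower}
Let $\delta\le1/20$, $r\ge0$ and $m-r\ge L$. For every algorithm using $m$ products there is a PSD matrix $A$ of size $2m-r$ on which, with probability larger than $\delta$, the error exceeds
\[
 c\sqrt L\,\frac m{(m-r)^{3/2}}\,\tau_r(A).
\]
\end{theorem}

\begin{proof}
Let $p=m-r$, $n=m+p$ and $A=GG^T$ with a standard Gaussian $G\in\R^{n\times n}$. On the positive definite matrices, $A$ has a density proportional to $\det(A)^{-1/2}e^{-\tr(A)/2}$. By orthogonal invariance we may assume that the first $m$ columns of $A$ have been observed. Let $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ be the $p\times p$ Schur complement. We have $\det(A)=\det(A_{11})\det(S)$, and $\tr(A)-\tr(S)$ is known. Hence the conditional density of $S$ has the same form as the density of $A$, and $\tr(S)$ is conditionally distributed as $\chi^2_{p^2}$.

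We claim that $\Prob(\chi^2_{p^2}\notin J)\ge2\delta$ for every interval $J$ of length $p\sqrt L/10$. Suppose this fails for some $J$. By (G1), $\Prob(\chi^2_{p^2}<p^2/4)\le e^{-1/8}<1-2\delta$, so $J$ meets $[p^2/4,\infty)$. Its length is at most $p^2/10$, so $J\subset[0.15p^2,\infty)$. With $\phi=\sqrt L/p$, the intervals $J$ and $e^\phi J$ are therefore disjoint. Let $f$ and $g$ be the densities of $\chi^2_{p^2}$ and $e^\phi\chi^2_{p^2}$. Direct integration gives
\[
 \int\sqrt{fg}=\cosh(\phi/2)^{-p^2/2}\ge e^{-p^2\phi^2/16}=\delta^{1/16}.
\]
On the other hand, $\int_Jg<2\delta$ and $\int_{\R\setminus J}f<2\delta$, so $\int\sqrt{fg}\le2\sqrt{2\delta}$ by the Cauchy--Schwarz inequality. For $\delta\le1/20$ this is a contradiction. The claim follows, and the error exceeds $p\sqrt L/20$ with probability at least $2\delta$.

By~\cite[Theorem~1.6]{wei}, which extends a result of Szarek, there are constants $C_1,C_2>0$ such that $\Prob(\sigma_{n+1-l}(G)>C_1xl/\sqrt n)\le e^{-C_2xl}$ for all $x>1$ and $1\le l\le n$. Take $l=2p$ and $x=\max\{2,1/C_2\}$. Except with probability $e^{-2p}\le\delta^2$, we obtain
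\[
 \tau_r(A)\le\sqrt{2p}\,\sigma_{r+1}(G)^2\le Cp^{5/2}/m.
\]
Both events occur together with probability at least $2\delta-\delta^2>\delta$.
\end{proof}

\begin{corollary}
There is $\varepsilon_0\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$, $\delta\le1/20$ and $r\ge0$, the smallest number of products that guarantees an error of at most $\varepsilon\tau_r(A)$ with probability at least $1-\delta$, for symmetric matrices of every size, is
\[
 r+\Theta(F),\qquad F:=r^{2/3}L^{1/3}\varepsilon^{-2/3}+L\varepsilon^{-2}.
\]
This remains true if one allows only PSD matrices, or only a single pass.
\end{corollary}

\begin{proof}
Let $p=\lceil KF\rceil$ and $m=r+p$ for a large constant $K$. Then $p\ge110p_0$, because $F\ge r^{2/3}+L$. Moreover,
\[
 \sqrt L\,mp^{-3/2}=\sqrt L\,rp^{-3/2}+\sqrt{L/p}\le(K^{-3/2}+K^{-1/2})\varepsilon,
\]
so Theorem~\ref{thm:main} gives the upper bound.

Conversely, suppose that $m$ products suffice, and let $p=\max\{m-r,\lceil L\rceil\}$. Theorem~\ref{thm:lower} for $r+p$ products gives $\varepsilon\ge c\sqrt L(r+p)p^{-3/2}$, and hence $p\ge cF$. If $\varepsilon_0$ is small enough, then $cF>\lceil L\rceil$, which forces $p=m-r$.
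\end{proof}

\subsection{Prescribed eigenvalue decay}

Theorem~\ref{thm:lower} relies on one particular spectrum. In the next result, the eigenvalues are bounded by those of an arbitrary matrix $B$, which the algorithm is allowed to know.

\begin{theorem}\label{thm:envelope}
Let $B\in\R^{n\times n}$ be PSD, $\delta\le1/20$ and $L\le m<d\le n$. For every algorithm using $m$ products there is $A$ with $0\preceq A\preceq B$ on which, with probability larger than $\delta$, the error is at least
\[
 c\sqrt{\frac{(d-m)L}{dm}}\;\tau_d(B).
\]
\end{theorem}

\begin{proof}
Assume that $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with decreasing entries. For all $b\ge0$ with $2^bd\le n$, define the block sizes $n_0=d$ and $n_b=2^{b-1}d$ for $b\ge1$. Let $A$ be block diagonal, padded with zeros, with blocks
\[
 A_b=\lambda_{2^bd}\Big(\frac12I+\frac{Z_b}{K\sqrt{n_b}}\Big),\qquad Z_b=\frac{G_b+G_b^T}{\sqrt2}+\frac{\xi_b}{\sqrt m}I.
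\]
Here the standard Gaussian matrices $G_b\in\R^{n_b\times n_b}$ and the variables $\xi_b\sim N(0,2)$ are independent. By (G2), there is an absolute constant $K$ such that $\Prob(\|Z_b\|_2>K\sqrt{n_b}/2)\le e^{-2n_b}$. Block $b$ ends at index $2^bd$. Hence $0\preceq A\preceq B$, except with probability $\sum_be^{-2n_b}\le3\delta^2<\delta$.

Given the products, $\tr(A)$ is normally distributed. By orthogonal invariance of each block, its variance is at least the one obtained when the first $m$ columns of every block are revealed. The $m$ revealed diagonal entries of $Z_b$ reduce the variance of $\xi_b$ from $2$ to $1$, and the off-diagonal entries are independent of the diagonal. The conditional variance of $\tr(Z_b)$ is thus
\[
 2(n_b-m)+\frac{(n_b-m)^2}m\ge\frac{n_b(n_b-m)}m\ge n_b^2\,\frac{d-m}{dm}.
\]
The blocks remain independent, and $\tau_d(B)^2\le\sum_b2^bd\,\lambda_{2^bd}^2\le2\sum_bn_b\lambda_{2^bd}^2$. So the conditional variance of $\tr(A)$ is at least
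\[
 s^2:=\frac{d-m}{2K^2dm}\,\tau_d(B)^2.
\]
Such a normal variable has distance at least $cs\sqrt L$ from any fixed number with probability at least $2\delta$. Discarding the event that $0\preceq A\preceq B$ fails leaves probability larger than $\delta$.
\end{proof}

To compare this with Theorem~\ref{thm:main}, let $\eta\in(0,1]$ and $d=\lceil(1+\eta)m\rceil$, and assume that $\eta m\ge C\log(m/\delta)$. Run Algorithm~\ref{alg} with $2d-m\le(1+2\eta)m+2$ products and take $r=d$. For every $A$ with $0\preceq A\preceq B$, its error is at most $C\eta^{-3/2}\sqrt{L/m}\,\tau_d(B)$ with probability at least $1-\delta$. By Theorem~\ref{thm:envelope}, this is within a factor $C\eta^{-2}$ of the best guarantee that any algorithm with $m$ products can give on this class, whatever $B$ is.

\section{Conclusion}

A scalar shift of the core matrix, followed by a small second approximation, frees Nyström-based trace estimation from both the nuclear norm and the assumption of definiteness. The resulting algorithm needs one pass and spends, to leading order, one product for each eigenvalue it removes. Additional passes cannot improve its error bound by more than a constant factor. We have not tested the algorithm numerically. Good constants, a stable implementation of the search for the shift, and the necessity of the term $\log m$ in the oversampling remain open.

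\appendix

\section{Uniform control over the shift}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:val}]
Let $d=m^2$. We first show that, for all but at most $d$ values of $t$, the matrix $D(t)$ is a scalar multiple of $P(t)$, where $P$ is a matrix polynomial of degree at most $d$.

Let $\chi(t)=\det(\Omega^TA\Omega-tI)$. Away from the roots of $\chi$ we have $R(t)=\widetilde R(t)/\chi(t)$ with a matrix polynomial $\widetilde R$ of degree at most $k$. Let $M(t)=\Psi_2^T\widetilde R(t)\Psi_1$, and let $\varrho\le36p$ be its maximal rank over $t\in\R$. Let $s_j(t)$ be the $j$th elementary symmetric function of the eigenvalues of $M^TM$, with $s_0=1$. It is a polynomial of degree at most $2jk$, and $s_\varrho\not\equiv0$. Wherever $s_\varrho\neq0$, the nonzero eigenvalues of $M^TM$ are the roots of $\sum_{j=0}^{\varrho}s_{\varrho-j}(-x)^j$, and therefore
\[
 s_\varrho M^\dagger=\sum_{j=0}^{\varrho-1}s_{\varrho-1-j}(-M^TM)^jM^T=:H.
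\]
Consequently $D=P/(\chi s_\varrho)$ with $P=s_\varrho\widetilde R-\widetilde R\Psi_1H\Psi_2^T\widetilde R$, except at the roots of $\chi s_\varrho$. Both $P$ and $\chi s_\varrho$ have degree at most $(2\varrho+1)k\le d$.

The exceptional values of $t$ are handled by (G1) and a union bound, which finishes the proof if $P\equiv0$. Otherwise, after dividing out the common real roots of its entries, we may assume that $P$ vanishes nowhere on $\R$. It suffices to prove~\eqref{eq:val} on the curve $F(t)=P(t)/\|P(t)\|_F$, since~\eqref{eq:val} is preserved under scaling and limits.

The curve lies in a space $\mathcal V$ of matrices of dimension at most $d+1$. Fix a basis of $\mathcal V$ that is orthonormal in the Frobenius inner product. If a coordinate of $F$ takes the value $y$ at $t$, the corresponding coordinate of $P$ satisfies $P_j(t)^2=y^2\|P(t)\|_F^2$. Hence a nonconstant coordinate of $F$ takes each value in $[-1,1]$ at most $2d$ times, and its total variation is at most $4d$. The curve thus has length at most $4d(d+1)$. It contains a set $\mathcal N$ of at most $Cd^{5/2}$ points such that each of its points is within distance $1/(8\sqrt{d+1})$ of $\mathcal N$.

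Apply (G1) to the basis of $\mathcal V$, to the points of $\mathcal N$, and to the exceptional matrices $D(t)$. The total failure probability is at most $Cm^5e^{-p/8}$. Outside this event, the bounds for the basis give $p^{-1/2}\|X\Gamma\|_F\le2\sqrt{d+1}\,\|X\|_F$ for all $X\in\mathcal V$. Comparing $F(t)$ with a nearest point of $\mathcal N$, we obtain
\[
 \tfrac12-\tfrac14\le p^{-1/2}\|F(t)\Gamma\|_F\le2+\tfrac14\qquad\text{for all }t\in\R.\qedhere
\]
\end{proof}

\end{document}
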